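# On the tightness of semidefinite angular synchronization with ptychographic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, angular synchronization is carried out on a band graph whose edge weights are products of signal amplitudes. We ask how much adversarial angular noise the semidefinite relaxation tolerates in this setting before it ceases to be tight, and we determine the answer up to absolute constants. Let $d$ be the dimension, $\delta$ the bandwidth, and $\kappa$ the dynamic range of the amplitudes summed over windows of length $\delta$. On the non-periodic band the threshold has order $\max\{\delta/d,\ \log\log\kappa/\log\kappa\}$, where the second term is read as a constant for bounded $\kappa$. On the periodic band of even length it has order $\delta/d$ for every $\kappa$, and the loss is governed by a single angle, the holonomy of the data. None of these guarantees involves the spectral gap.

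## 1 Introduction

Angular synchronization asks for a vector $x$ in the torus $\mathbb T^d=\{z\in\mathbb C^d:|z_\ell|=1\}$, given noisy values of some of the products $x_\ell\overline{x_j}$. The natural estimator solves a non-convex least squares problem (LSP). Singer [11] proposed replacing it by an eigenvector problem or by a semidefinite program (SDP). The SDP is called *tight* if it has a minimizer of rank one, in which case it solves the LSP exactly.

In the ptychographic reconstruction of a signal $y$ [6, 10], the phases $x_\ell=y_\ell/|y_\ell|$ are found in this way. Only pairs of indices at distance less than the mask size $\delta$ are observed, and they are weighted by approximately $|y_\ell y_j|$ or $|y_\ell y_j|^2$.

Existing work on tightness is mainly of two kinds. For the complete graph with Gaussian noise, Bandeira, Boumal and Singer [1] and Zhong and Boumal [13] proved tightness up to large noise levels. For general graphs and adversarial noise, the conditions of Preskitt [10], Eriksson et al. [3] and McRae and Boumal [9] compare the noise with the spectral gap, as does the recent certificate in [5]. The gap of a long band is very small, and a single small amplitude makes it smaller still.

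Filbir, Krahmer and Melnyk [4] derived error bounds for the weighted LSP, which carry over to the SDP when it is tight. In their experiments on band graphs, amplitude weights appear to destroy tightness at far lower noise levels than unit weights do. This raises the following question. *Can the amplitudes of a signal really destroy tightness, and how irregular must they be to do so?*

We show that they can, but that the effect is very weak. On the non-periodic band, failure at a small noise level $\alpha$ requires a dynamic range of at least $(1/\alpha)^{c/\alpha}$, however long the signal is. This is optimal up to the value of $c$. On the periodic band there is a second obstruction, which has nothing to do with the amplitudes, and we quantify it as well.

## 2 Problem setup and previous results

Let $d=n\delta$ with integers $\delta\ge3$ and $n\ge4$. We consider two graphs on $\{1,\dots,d\}$, the *open band* and the *periodic band*:
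$$E_\delta^\circ=\{(\ell,j):0<|\ell-j|<\delta\},\qquad E_\delta=E_\delta^\circ\cup\{(\ell,j):|\ell-j|>d-\delta\}.$$
The *blocks* $B_p=\{(p-1)\delta+1,\dots,p\delta\}$ are cliques. Every edge joins equal or consecutive blocks, cyclically in the periodic case. Sums over $e=\{\ell,j\}$ count each edge once.

On the edges we observe
$$\hat X_{\ell j}=x_\ell\overline{x_j}\,e^{i\eta_{\ell j}},\qquad \eta_{j\ell}=-\eta_{\ell j},\qquad \alpha:=\max|\eta_{\ell j}|.$$
The symmetric weights $W=(w_{\ell j})$ vanish off the edges. On the edges we assume
$$a_\ell a_j\le w_{\ell j}\le\rho\,a_\ell a_j \tag{1}$$
for some amplitudes $a_\ell>0$ and some $\rho\ge1$. The choices $a_\ell=1$, $|y_\ell|$ and $|y_\ell|^2$ give the three weightings in [4], and $\rho$ allows for errors in the magnitudes. Throughout, $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from one occurrence to the next.

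Let $D$ be the weighted degree matrix, let $L_G=D-W$, and let $\tau_G$ be the second smallest eigenvalue of $L_G$. With $\hat L=D-W\circ\hat X$, the LSP and the SDP are
$$\min_{z\in\mathbb T^d}\ \sum_e w_{\ell j}|z_\ell-\hat X_{\ell j}z_j|^2=\min_{z\in\mathbb T^d}z^*\hat Lz, \tag{2}$$
$$\min\{\operatorname{tr}(\hat LZ):\ Z\succeq0,\ Z_{\ell\ell}=1\}. \tag{3}$$
We call (3) *uniquely tight* if it has only one minimizer and this minimizer has rank one. The *residuals* of $z$ are the angles $r_{\ell j}=-r_{j\ell}$ defined by $e^{ir_{\ell j}}=\overline{z_\ell}\hat X_{\ell j}z_j$.

We recall two known criteria for comparison. Neither is used in our proofs.

**Theorem 2.1** ([10], as stated in [4, Theorem 2.3]). *If $\tilde x$ minimizes (2) and $\|W\circ(\hat X-\tilde x\tilde x^*)\|_{\rm op}<\tau_G/(1+\sqrt d)$, then $\tilde x\tilde x^*$ minimizes (3).*

An a priori condition with the same scaling is given in [9, Corollary 2]. The second criterion was proved for rotations in three dimensions, which include the present case.

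**Theorem 2.2** ([3, Theorem 4.1]). *On a connected unweighted graph of maximal degree $\Delta$, the relaxation is tight if the LSP has a critical point whose residuals are at most $2\arcsin\big(\sqrt{1/4+\tau_G/(2\Delta)}-1/2\big)$ in modulus.*

For both unweighted bands $\tau_G\asymp\delta^3/d^2$, while the noise matrix can have norm of order $\alpha\delta$. The operator norm conditions therefore cover $\alpha\lesssim\delta^2/d^{5/2}$, and Theorem 2.2 covers residuals of order $\delta^2/d^2$.

More is known for the cycle, which is the periodic band with $\delta=2$. There the SDP is uniquely tight unless the measurements multiply to $-1$ around the cycle; see [2, Appendix A] and [3, Theorem 4.2]. These proofs rely on an explicit description of the critical points, which is not available for $\delta\ge3$.

## 3 Sharp tightness guarantees

Define the *masses* of the blocks and the *dynamic range* by
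$$m_p=\sum_{\ell\in B_p}a_\ell,\qquad \kappa=\frac{\max_pm_p}{\min_pm_p}.$$
Our guarantees depend on a finer quantity. The *climb length* $N$ is the smallest positive integer such that
$$m_q\le N^Nm_p\quad\text{whenever }|p-q|=N. \tag{4}$$
In the periodic case the masses are extended periodically. Let $\Lambda(\kappa)\ge1$ solve $\Lambda^\Lambda=\kappa$, so that $\Lambda(\kappa)\sim\log\kappa/\log\log\kappa$ as $\kappa\to\infty$. Then
$$N\le\min\{n,\lceil\Lambda(\kappa)\rceil\}. \tag{5}$$

**Theorem 3.1.** *Consider the open band with weights as in (1).*

*(a) If $z$ is a critical point of (2) whose residuals are at most $c$ in modulus, then $zz^*$ is the unique minimizer of (3).*

*(b) If $\alpha\le c/N$, then (3) is uniquely tight, and the residuals of the solution are at most $CN\alpha$ in modulus.*

Part (a) replaces the order $\delta^2/d^2$ of Theorem 2.2 by a constant, and it does so for all amplitudes.

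For the periodic band, extend $W$ and $\hat X$ periodically to the *lift*, the graph on $\mathbb Z$ with edges $0<|\ell-j|<\delta$. A sequence $z$ is *twisted* by $\xi\in(-\pi,\pi]$ if $z_{j+d}=e^{i\xi}z_j$ for all $j$. For such a sequence the summands in (2) are periodic, so the cost over one period is well defined.

**Theorem 3.2.** *Consider the periodic band with weights as in (1), and let $\alpha\le c/N$. Among all unimodular twisted sequences, the cost (2) has a unique minimizer up to a global phase. Its twist $\Phi$, which we call the holonomy, satisfies $|\Phi|\le Cn\alpha$. Moreover, (3) is uniquely tight in each of the following cases:*

*(a) $|\Phi|\le c$;*

*(b) $a$ is constant and $|\Phi|\le\pi-C\sqrt\alpha$.*

Part (b) covers all weights that are bounded above and below. The next result shows that the amplitudes and the holonomy can each destroy tightness.

**Theorem 3.3.** *(a) Let $K$ be an integer with $2\le K\le n$. On the open band there are weights $w_{\ell j}=a_\ell a_j$ with $\kappa\le K^{6K}$, and noise with $\alpha\le5/K$, for which (3) is not tight.*

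*(b) Let $d$ be even. On the unweighted periodic band there is noise with $\alpha\le\pi\delta/d$ for which (3) is not tight.*

Let $\alpha^*(E,\kappa)$ be the supremum of all $\alpha\in[0,\pi]$ such that (3) is tight on $E$ for all weights $a_\ell a_j$ of dynamic range at most $\kappa$ and all noise of level at most $\alpha$.

**Corollary 3.4.** *For all $\kappa\ge1$, with absolute implied constants,*
$$\alpha^*(E^\circ_\delta,\kappa)\asymp\max\Big\{\frac\delta d,\frac1{\Lambda(\kappa)}\Big\},\qquad\text{and, for even }d,\qquad \alpha^*(E_\delta,\kappa)\asymp\frac\delta d .$$

For bounded $\kappa$, discarding the $\binom\delta2$ wrap-around measurements thus raises the threshold from order $\delta/d$ to a constant.

Small individual amplitudes are harmless, because only block masses enter. For example, let $y$ have independent standard complex Gaussian entries as in [4], let $a=|y|$ or $a=|y|^2$, and let $\delta\ge C\log d$. Bernstein's inequality gives $\kappa\le4$, and hence $N\le2$, with probability at least $1-1/d$.

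## 4 Proofs

After conjugating by $\operatorname{diag}(x)$ we may assume that $x=\mathbb 1$.

A *form* is a real antisymmetric function on the edges. Products such as $wf$ and functions such as $\sin f$ are taken edgewise. We write $\langle f,g\rangle=\sum_ef_eg_e$ and $(\nabla\theta)_{\ell j}=\theta_\ell-\theta_j$. A form $F$ is *divergence free* if $\sum_jF_{\ell j}=0$ for all $\ell$. Equivalently, $F\perp\nabla\theta$ for all $\theta\in\mathbb R^d$.

On the open band, let $\mathcal C$ be the space of gradients. On the periodic band, let $\mathcal C$ be the space of forms $g$ that equal a gradient $\nabla\theta$ on the lift. The difference $\theta_{j+d}-\theta_j$ is then a constant, denoted by $\operatorname{per}g$. Subtracting $(\operatorname{per}g)\lceil j/d\rceil$ from $\theta_j$ shows that every divergence free $F$ satisfies
$$\langle F,g\rangle=J(F)\operatorname{per}g\quad(g\in\mathcal C),\qquad\text{where } J(F)=\sum_{\ell>0\ge j}F_{\ell j} \tag{6}$$
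is the flux of $F$, computed on the lift.

In the periodic case, let $h$ minimize $\langle wh,h\rangle$ over $h\in\mathcal C$ with $\operatorname{per}h=1$, and let $\gamma$ be the minimum. Then $wh$ is divergence free and $J(wh)=\gamma$. Every $g\in\mathcal C$ for which $wg$ is divergence free equals $(\operatorname{per}g)h$.

Finally, let $\Pi$ be the orthogonal projection onto $\mathcal C$ for the inner product $\langle wf,g\rangle$, and put
$$\omega(s,t)=\operatorname{Im}(\overline st),\qquad A(u)_{\ell j}=\omega(u_\ell,u_j),\qquad\mathcal E(u)=\sum_ew_e|u_\ell-u_j|^2 .$$

The positive results rest on five inequalities. On both bands,
$$\|\Pi f\|_\infty\le CN\|f\|_\infty, \tag{A}$$
$$\min_{g\in\mathcal C}\sum_ew_e|A(u)_e-g_e|\le C\,\mathcal E(u). \tag{B}$$
Here $f$ is any form and $u\in\mathbb C^d$. In the periodic case, (B) also holds for twisted $u$. On the periodic band, in addition,
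$$\sum_ew_e|h_e|\le Cn\gamma, \tag{C}$$
$$\|h\|_\infty\le C,\quad\text{and}\quad\|h\|_\infty\le C/n\ \text{ if $a$ is constant}, \tag{D}$$
$$2|\langle wh,A(u)\rangle|\le\big(\tfrac1\pi+C\|h\|_\infty^{1/2}\big)\,\mathcal E(u)\qquad(u\in\mathbb C^d). \tag{E}$$

On the open band, $\Pi$ is the cutset projection of Jafarpour and Bullo [7], who computed its norm for trees, complete graphs and cycles. Absorbing the sine into the weights, as we do below, also follows [7]. Inequality (B) is in the spirit of Wente's estimate for Jacobians [12].

We first derive Theorems 3.1 and 3.2 from (A)–(E), and then prove these inequalities.

### 4.1 Proof of Theorems 3.1 and 3.2

We use the standard dual certificate, as in [1]. The vector $z=e^{i\theta}$ has residual $r=\eta-\nabla\theta$, and it is critical exactly when $w\sin r$ is divergence free. Put
$$S=\operatorname{diag}\Big(\sum_jw_{\ell j}\cos r_{\ell j}\Big)-W\circ\hat X.$$
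Expanding gives
$$(z\circ u)^*S(z\circ u)=Q_r(u):=\sum_ew_e\cos r_e\,|u_\ell-u_j|^2+2\langle w\sin r,A(u)\rangle .$$
Suppose that $Q_r(u)>0$ for all non-constant $u\in\mathbb C^d$. Then $S\succeq0$ with kernel $\mathbb Cz$. Since $\hat L-S$ is diagonal, the objective in (3) is $\operatorname{tr}(SZ)$ plus a constant. Hence $zz^*$ is its unique minimizer.

If $w\sin r\perp\mathcal C$, then (B) gives
$$|\langle w\sin r,A(u)\rangle|\le C\|r\|_\infty\mathcal E(u). \tag{7}$$
If also $\|r\|_\infty\le c$, it follows that $Q_r\ge\mathcal E/2$. This proves Theorem 3.1(a).

To construct a critical point, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\cos(\min\{|t|,1\})$. Then $\frac12\le\psi''\le1$, and $\psi'=\sin$ on $[-1,1]$. Let $r^0$ minimize $\Psi(r)=\sum_ew_e\psi(r_e)$ over $\eta+\mathcal C$, so that $w\psi'(r^0)\perp\mathcal C$.

Write $w\psi'(r^0)=w'r^0$ with $w/2\le w'\le w$. The weights $w'$ satisfy (1) with $a/\sqrt2$ and $2\rho$, and the climb length is unchanged. We mark the objects belonging to $w'$ with a prime. Then $\eta-r^0=\Pi'\eta$, and (A) gives
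$$\|r^0\|_\infty\le CN\alpha .$$
For $\alpha\le c/N$ we conclude that $\psi'(r^0)=\sin r^0$, that (7) applies to $r^0$, and that $Q_{r^0}\ge\mathcal E/2$. This proves Theorem 3.1(b).

On the periodic band, write $\eta-r^0=\nabla\theta^0$ on the lift and put $z^0=e^{i\theta^0}$. Every unimodular twisted sequence has the form $z^0\circ u$ with $u$ unimodular and twisted. Its cost exceeds that of $z^0$ by $Q_{r^0}(u)\ge\mathcal E(u)/2$. So $z^0$ is the unique minimizer up to phase, and $\Phi\equiv\operatorname{per}(\eta-r^0)$ modulo $2\pi$. Since $w'r^0\perp h'$, (6) and (C) give
$$|\Phi|\le|\operatorname{per}(\eta-r^0)|=|\langle w'h',\eta\rangle|/\gamma'\le Cn\alpha .$$

Now let $r$ minimize $\Psi$ over $\{r^0+g:g\in\mathcal C,\ \operatorname{per}g=\Phi\}$. Then $\operatorname{per}(\eta-r)\in2\pi\mathbb Z$, so $r$ is the residual of some $z\in\mathbb T^d$. Moreover $w\psi'(r)$ is divergence free. Hence so is
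$$w\big(\psi'(r)-\psi'(r^0)\big)=\tilde w\,(r-r^0),\qquad\text{where } w/2\le\tilde w\le w .$$
It follows that $r=r^0+\Phi\tilde h$, where $\tilde h$ belongs to the weights $\tilde w$.

Put $\varepsilon=\|\tilde h\|_\infty$. By (D), we have $|\Phi|\varepsilon\le C|\Phi|$ in case (a) and $|\Phi|\varepsilon\le C\alpha$ in case (b). In both cases $\|r\|_\infty\le CN\alpha+|\Phi|\varepsilon\le1$, and therefore
$$w\sin r=w\sin r^0+\Phi\,\tilde w\tilde h .$$
Apply (7) to the first term and (E) to the second, using $\tilde w\le w$. This gives
$$Q_r(u)\ge\Big(1-CN\alpha-\frac{|\Phi|}\pi-C|\Phi|\sqrt\varepsilon\Big)\mathcal E(u)\qquad(u\in\mathbb C^d).$$
In case (a) the bracket is positive when $c$ is small. In case (b) we have $N=1$ and $|\Phi|\sqrt\varepsilon\le\sqrt{\pi|\Phi|\varepsilon}\le C\sqrt\alpha$. The bracket is then positive when the constant in the hypothesis is large. ∎

### 4.2 Inequality (A) on the open band

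Let $E_p$ consist of the edges inside $B_p$ and those between $B_p$ and $B_{p+1}$. We first bound the electrical current in $E_p$ independently of the amplitudes.

**Lemma 4.1.** *If $L_G\phi=\nu$ and $I=w\nabla\phi$, then $\sum_{e\in E_p}|I_e|\le C\|\nu\|_1$ for every $p$.*

*Proof.* By linearity it suffices to take $\nu=\mathbf e_s-\mathbf e_t$ for arbitrary vertices $s\neq t$. The unit flow $I$ is acyclic. Hence there is a random path from $s$ to $t$, along which $\phi$ strictly decreases, that uses each edge $e$ with probability $|I_e|$.

Let $B$ be a block of mass $m$, and let $\mu$ be an $a$-weighted median of $\phi$ on $B$. The path passes from $\{\phi>\mu\}$ to $\{\phi\le\mu\}$ at most once. Therefore
$$1\ge\sum_{\substack{\ell,j\in B\\ \phi_\ell>\mu\ge\phi_j}}a_\ell a_j(\phi_\ell-\phi_j)\ge\frac m2\sum_{\ell\in B}a_\ell(\phi_\ell-\mu)_+ .$$
Adding the symmetric estimate for the negative part, we get
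$$m\sum_{\ell\in B}a_\ell|\phi_\ell-\mu|\le4. \tag{8}$$
By the triangle inequality, the edges inside $B$ carry total current at most $4\rho$.

Now let $B$ be the heavier of $B_p$ and $B_{p+1}$, and consider the steps of the path between these two blocks. The edges between them form a cut, so these steps alternate in direction. Call such a step *good* if it leaves $B$ with both endpoints in $\{\phi>\mu\}$, or enters $B$ with both endpoints in $\{\phi\le\mu\}$.

In the part of the path above $\mu$, every second step across the cut is good. The same holds in the part at or below $\mu$, and at most one step lies in neither part. So the number of steps across the cut is at most twice the number of good steps plus three.

A good step between $\ell\in B$ and $j\notin B$ satisfies $|\phi_\ell-\phi_j|\le|\phi_\ell-\mu|$. The other block has mass at most $m$, so by (8) the expected number of good steps is at most $4\rho$. The cut therefore carries total current at most $8\rho+3$. ∎

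Next we show that the current generated by two adjacent vertices decays with the distance from them. The argument is of Doeblin type.

Let $\langle v\rangle_k$ denote the $a$-weighted mean of $v$ on $B_k$. Suppose that $v$ is harmonic at $\ell\in B_k$, that is, $(L_Gv)_\ell=0$. Suppose also that $v\le v_\ell$ on $B_{k-1}\cup B_k$, and that $v\le v_\ell+\tau$ on $B_{k+1}$ for some $\tau\ge0$. Then (1) gives
$$m_k\big(v_\ell-\langle v\rangle_k\big)\le\rho\,m_{k+1}\tau. \tag{9}$$

Let $o_k$ be the oscillation of $v$ on $B_1\cup\dots\cup B_k$. If $v$ is harmonic on this set, the maximum principle shows that its extrema over the set are attained in $B_k$. Applying (9) to $v$ and to $-v$ and adding gives $m_ko_k\le\rho m_{k+1}(o_{k+1}-o_k)$, that is,
$$o_k\le\frac{o_{k+1}}{1+\chi_k},\qquad \chi_k=\frac{m_k}{\rho\,m_{k+1}}. \tag{10}$$
For any $N$ consecutive indices, (4) and the AM–GM inequality yield
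$$\prod(1+\chi_k)\ge1+N\Big(\prod\chi_k\Big)^{1/N}\ge1+\frac1\rho. \tag{11}$$

Fix an edge $\{s,t\}\subset B_p\cup B_{p+1}$, and let $L_G\phi=\mathbf e_s-\mathbf e_t$ and $I=w\nabla\phi$. Fix $q>p$. Let $Hv$ denote the function that agrees with $v$ on $U=B_q\cup\dots\cup B_n$ and is harmonic elsewhere. Put $\nu=L_GH\phi$. Both $\nu$ and $L_GHv$ are supported in $U$, so
$$v^T\nu=(Hv)^TL_GH\phi=(L_GHv)^T\phi=(Hv)_s-(Hv)_t .$$
Take $\|v\|_\infty\le1$ and apply (10) to $Hv$ for $k=p+1,\dots,q-1$. With (11) this gives
$$\|\nu\|_1\le2(1+1/\rho)^{-\lfloor(q-p-1)/N\rfloor}.$$
Since $\phi=H\phi$ on $U$, Lemma 4.1 bounds $\sum_{e\in E_q}|I_e|$ by $C$ times this quantity.

The edges within $B_1\cup\dots\cup B_p$ are handled by reflection, and those between $B_p$ and $B_{p+1}$ by Lemma 4.1 directly. Summing gives $\sum_e|I_e|\le CN$. Finally, if $\Pi f=\nabla\theta$, then
$$\theta_s-\theta_t=\langle w\nabla\phi,\nabla\theta\rangle=\langle I,f\rangle ,$$
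which proves (A). ∎

### 4.3 Inequality (B) on the open band

For a closed polygon $s_0,\dots,s_k=s_0$ in $\mathbb C$, the isoperimetric inequality for the signed area states that
$$\Big|\sum_j\omega(s_{j-1},s_j)\Big|\le\frac1{2\pi}\Big(\sum_j|s_j-s_{j-1}|\Big)^2. \tag{12}$$
Let $b_p=\langle u\rangle_p$. These block means satisfy
$$m_p\sum_{j\in B_p}a_j|u_j-b_p|^2=\sum_{\{\ell,j\}\subset B_p}a_\ell a_j|u_\ell-u_j|^2. \tag{13}$$

Order the blocks by mass, breaking ties arbitrarily. For $e=\{\ell,j\}$, let $p(e)$ be the index of the heaviest block that meets $e$, and put
$$R_e=|u_\ell-b_{p(e)}|+|u_j-b_{p(e)}|.$$
If $j\in B_{p(e)}$, then $R_e\le|u_\ell-u_j|+2|u_j-b_{p(e)}|$. For $j\in B_p$, the edges at $j$ with $p(e)=p$ have total weight at most $3\rho a_jm_p$. Hence (13) gives
$$\sum_ew_eR_e^2\le(2+24\rho)\,\mathcal E(u). \tag{14}$$

Form an auxiliary graph from the path $1,\dots,n$ by adding the chord $\{p-1,p+1\}$ whenever $B_p$ is lighter than both of its neighbours. If two edges $e,e'$ of the band share a vertex, then $p(e)$ and $p(e')$ are equal or adjacent in this graph.

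No two local minima are consecutive, so the cycles of the auxiliary graph are edge-disjoint triangles. From each triangle, delete an edge $\{p,q\}$ that maximizes $|b_p-b_q|$. A tree remains, so there are real numbers $\vartheta_p$ with $\vartheta_p-\vartheta_q=\omega(b_p,b_q)$ on its edges. Applying (12) to the triangles shows that on every edge of the auxiliary graph
$$|\vartheta_p-\vartheta_q-\omega(b_p,b_q)|\le C|b_p-b_q|^2. \tag{15}$$

For each vertex $\ell$, choose $\sigma(\ell)\in\{p(e):e\ni\ell\}$ minimizing $|u_\ell-b_{\sigma(\ell)}|$, and set
$$\theta_\ell=\vartheta_{\sigma(\ell)}+\omega(u_\ell,b_{\sigma(\ell)}).$$
For $e=\{\ell,j\}$, the pentagon $u_\ell,b_{\sigma(\ell)},b_{p(e)},b_{\sigma(j)},u_j$ has sides of length at most $2R_e$. By (15), the sum of $\omega$ around it differs from $\theta_\ell-\theta_j-A(u)_{\ell j}$ by at most $CR_e^2$. By (12) we obtain
$$|A(u)_e-(\nabla\theta)_e|\le CR_e^2. \tag{16}$$
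Together with (14), this proves (B). ∎

### 4.4 The inequalities on the periodic band

Let $G_k$ be the restriction of the lift to $\{1,\dots,kd\}$. It is an open band with climb length at most $N$, and each edge of $E_\delta$ has $k$ or $k-1$ copies in it.

Given uniformly bounded forms $f^{(k)}$ on $G_k$, sum $f^{(k)}$ over the copies of each edge, divide by $k$, and pass to a convergent subsequence. We call the result the *averaged limit*. Boundary effects are $O(1/k)$, which has two consequences.

- An averaged limit of gradients sums to zero around every cycle of the lift, and so belongs to $\mathcal C$.
- Suppose each $f^{(k)}$ is divergence free except possibly at $1$ and $kd$, with flux $J$ across every cut $\{\ell>s\ge j\}$. Then the averaged limit is divergence free with flux $J$.

*Proof of (A).* Let $g^{(k)}$ be the projection of the lifted form $f$ on $G_k$, so that $\|g^{(k)}\|_\infty\le CN\|f\|_\infty$. The forms $w(f-g^{(k)})$ are divergence free on $G_k$, and therefore have zero flux. By (6), the averaged limit $g\in\mathcal C$ satisfies $w(f-g)\perp\mathcal C$. Thus $g=\Pi f$, and it inherits the bound.

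*Proof of (B).* For twisted $u$, both $A(u)$ and $|u_\ell-u_j|$ are periodic. By (16), the gradients constructed in Section 4.3 on $G_k$ are bounded by $C\|u\|_\infty^2$. They approximate $A(u)$ with total weighted error at most $Ck\,\mathcal E(u)$. By the triangle inequality, their averaged limit satisfies (B).

*Proof of (C).* The unit electrical current from $kd$ to $1$ in $G_k$ is bounded by $1$ and has flux $1$. Its averaged limit is therefore $wh/\gamma$. By Lemma 4.1, the absolute values of the current sum to at most $Ckn$. Dividing by $k$ gives (C).

For the last two inequalities, number the blocks of the lift so that $B_0$ has maximal mass, and write $h=\nabla\theta$. Then $\theta$ is harmonic and $\theta_{j+d}=\theta_j+1$.

*Proof of (D).* Let $\theta_-$ and $\theta_+$ be the extrema of $\theta$ on $B_0$. By the maximum principle, $\theta$ lies in $[\theta_-,\theta_++1]$ on $B_0\cup\dots\cup B_n$, and in $[\theta_--1,\theta_+]$ on $B_{-1}$. Inequality (9) and its mirror image give $|\theta_\pm-\langle\theta\rangle_0|\le\rho$. Every edge has a copy within $B_0\cup\dots\cup B_n$, so $\|h\|_\infty\le2\rho+1$.

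If $a$ is constant, then $N=1$, and we may rescale so that $a\equiv1$. The form $g_{\ell j}=(\ell-j)/d$ on the lift is divergence free, lies in $\mathcal C$, and has period $1$. By (6),
$$\Pi(g/w)=\langle g,g\rangle\,h/\gamma.$$
Also $\gamma\le\langle wg,g\rangle\le\rho\langle g,g\rangle$. Since $\|g/w\|_\infty\le1/n$, inequality (A) gives $\|h\|_\infty\le C/n$.

*Proof of (E).* Put $\varepsilon=\|h\|_\infty$. Adding a constant to $u$ changes $A(u)$ by the gradient of a vector in $\mathbb R^d$. We may therefore assume that $\langle u\rangle_0=0$.

Orient the edges with $h_e\ne0$ towards increasing $\theta$. Then $w|h|$ is a nonnegative circulation, and hence a positive combination of directed cycles. Since $\theta$ increases along such a cycle, the cycle lifts to a path from $B_0$ to $B_{qn}$ for some $q\ge1$. Cut this path at its first visits to $B_n,\dots,B_{(q-1)n}$ and translate the pieces.

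We obtain paths $P$ from $B_0$ to $B_n$, with coefficients $t_P>0$, such that
$$\sum_{P\ni e}t_P=w_e|h_e|,\qquad \sum_{e\in P}|h_e|\le1+\varepsilon .$$
The second relation holds because $B_0$ is a clique, so that $\theta_+-\theta_-\le\varepsilon$. Let $\operatorname{len}P$ be the length of the polygonal line $u(P)$. By Cauchy–Schwarz,
$$\sum_Pt_P(\operatorname{len}P)^2\le(1+\varepsilon)\sum_Pt_P\sum_{e\in P}\frac{|u_\ell-u_j|^2}{|h_e|}\le(1+\varepsilon)\,\mathcal E(u).$$

The paths starting at $\ell\in B_0$ have total coefficient at most $\sum_jw_{\ell j}|h_{\ell j}|\le3\rho\varepsilon a_\ell m_0$. By (13),
$$\sum_Pt_P|u_{\operatorname{start}P}|^2\le3\rho\varepsilon\,\mathcal E(u),$$
and the same bound holds for the endpoints.

Close each line $u(P)$ through the origin, which adds nothing to the sum of $\omega$ along it. Then (12) and Minkowski's inequality give
$$2|\langle wh,A(u)\rangle|\le\frac1\pi\Big(\sqrt{1+\varepsilon}+2\sqrt{3\rho\varepsilon}\Big)^2\mathcal E(u).$$
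Since $\varepsilon\le C$, this proves (E). ∎

### 4.5 Proof of Theorem 3.3

*Part (a).* We construct a dual certificate with a two-dimensional kernel and then read off the amplitudes from that kernel. This exchange of diagonal entries for amplitudes resembles the duality between potentials and densities in [8].

**Reduction.** Call the vertices $1+\lfloor s(\delta-1)/2\rfloor$, $s=0,1,\dots$, *active*, and relabel them $1,\dots,T$. Two active vertices are adjacent exactly when their labels differ by $1$ or $2$. Each block contains two or three of them, so $T\ge2n\ge K+4$.

We give the inactive vertices amplitude zero for now, and find an instance with $\kappa<K^{6K}$ in which the optimal values of (2) and (3) differ. Both values are continuous in the weights. The inactive vertices can therefore be given small positive amplitudes afterwards, with no noise on their edges.

**The certificate.** Let $k=T-2-K\ge2$. Define $\beta_1=1$, $\beta_{T-1}=0$, and
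$$\beta_{j+1}=1+\frac{\beta_j}{1+\beta_j}\quad(1\le j<k),\qquad \beta_{k+s}=1+K\exp\Big((-1)^s\frac{\pi is}K\Big)\quad(1\le s\le K).$$
For $1\le j\le T-2$, define $\lambda_j>0$ and $t_j$ with $|t_j|=1$ by
$$\overline{\beta_j}\,t_j/\lambda_j=\beta_{j+1}-1. \tag{17}$$
For $j<k$ this gives $t_j=1$ and $\lambda_j=1+\beta_j$. It also gives $t_k=e^{-i\pi/K}$. Since $\beta_{T-2}=1-K<0$, we have $t_{T-2}=1$.

For $1\le s<K$, the argument of $\beta_{k+s}$ is within $\arcsin(1/K)$ of $(-1)^s\pi s/K$. As $\arg t_j=\arg(\beta_{j+1}-1)+\arg\beta_j$, we conclude that for all $j$
$$|\arg t_j|\le\pi/K+\arcsin(1/K)<5/K.$$

Define $S\succeq0$ by
$$u^*Su=\sum_{j=1}^{T-2}\lambda_j^{-1}|\lambda_ju_j-\beta_ju_{j+1}-t_ju_{j+2}|^2 .$$
Then $S_{j,j+2}=-t_j$. By (17) and the values of $\beta_1$ and $\beta_{T-1}$, we also have $S_{j,j+1}=-1$ for all $j<T$. We take the data $\hat X_{j,j+1}=1$ and $\hat X_{j,j+2}=t_j$, so that $\alpha<5/K$.

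**The amplitudes.** Define row vectors $v_j\in\mathbb C^2$ by $v_k=(1,0)$, $v_{k+1}=(0,1)$ and
$$\lambda_jv_j=\beta_jv_{j+1}+t_jv_{j+2}\qquad(1\le j\le T-2).$$
The matrix $V$ with these rows has range $\ker S$. The recursion is invertible, so consecutive rows are linearly independent. We set $a_j=\|v_j\|_2>0$.

For $j<k$, the row $v_j$ is a strict convex combination of the next two. Hence $a_j+a_{j+1}\in[\sqrt2,2]$ for $j\le k$.

For $k\le j\le T-2$, we have $1\le|\beta_j|\le K+1$ and $1/K\le\lambda_j\le K+1$. The sums $a_j+a_{j+1}$ and $a_{j+1}+a_{j+2}$ thus differ by a factor of at most $K^2+K+1\le K^3$. Each block mass is a sum of two or three consecutive amplitudes, so
$$\kappa\le2\sqrt2\,K^{3(K+1)}<K^{6K}.$$

**Failure of tightness.** Let $D_a=\operatorname{diag}(a)$. The matrix $\hat L-D_aSD_a$ is diagonal, so up to a constant the objective of (3) is $\operatorname{tr}(SD_aZD_a)\ge0$. It vanishes at the feasible point $D_a^{-1}VV^*D_a^{-1}$.

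A minimizer $zz^*$ would therefore satisfy $D_az=V\zeta$ for some $\zeta\in\mathbb C^2$, and so $|v_j\zeta|=\|v_j\|_2$ for all $j$. The rows $k$ and $k+1$ force $|\zeta_1|=|\zeta_2|=1$. Each row $(p,q)$ then forces
$$\operatorname{Re}\big(\overline pq\,\overline{\zeta_1}\zeta_2\big)=0 .$$
Row $k-1$ has positive entries, so $\overline{\zeta_1}\zeta_2=\pm i$. Consequently $\overline pq$ must be real for every row. However, two steps of the recursion show that $v_{k+3}$ is a nonzero multiple of
$$\Big(\lambda_k,\ -\beta_k-\frac{\lambda_{k+1}}{K+e^{i\pi/K}}\Big).$$
Its first entry is positive and its second is not real. This contradiction proves (a).

*Part (b).* On the lift, let
$$\eta_{\ell j}=\pi(\ell-j)/d+\epsilon\,\zeta_{\ell j},$$
where $\zeta_{\ell,\ell-2}=-\zeta_{\ell-2,\ell}=(-1)^\ell$ and $\zeta$ vanishes on all other edges. This is periodic because $d$ is even, and $\alpha\le\pi\delta/d$ for small $\epsilon>0$. The vectors $z^+=\mathbb 1$ and $z^-=(e^{2\pi ij/d})_j$ have residuals $\pm\pi(\ell-j)/d+\epsilon\zeta_{\ell j}$.

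For $\epsilon=0$, the matrix $\hat X$ is circulant. Its eigenvalues are $\mathcal D(t)-1$, where $\mathcal D(t)=\sum_{|s|<\delta}e^{ist}$ and $t$ runs over the odd multiples of $\pi/d$ in $(-\pi,\pi]$.

The even function $\mathcal D$ decreases strictly on $[0,\pi/(\delta-1)]$. On the rest of $[0,\pi]$ it is at most $1/\sin(t/2)\le\delta-1<\mathcal D(\pi/d)$. The top eigenspace is therefore spanned by $z^+$ and $z^-$. Its only unimodular elements are $z^\pm$ up to phase, so these are the only minimizers of (2).

For general $\epsilon$, summing $e^{ir_{\ell j}}$ over $j$ gives
$$(\hat Xz^\pm)_\ell=\mu^\pm_\ell z_\ell^\pm,\qquad \mu_\ell^\pm=\mu+2\cos\big(2\pi/d\pm(-1)^\ell\epsilon\big),$$
with a real constant $\mu$. Thus $z^+$ and $z^-$ remain critical points, and they have equal cost.

For small $\epsilon$, all residuals are smaller than $\pi/2$ in modulus on fixed neighbourhoods of $z^\pm$, so the cost is convex in the angles there. By compactness, the global minimizers lie in these neighbourhoods up to phase. Hence $z^+$ and $z^-$ are both global minimizers.

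Suppose that (3) were tight. The identity matrix is strictly feasible, so the dual optimum is attained. Complementary slackness then gives a single diagonal matrix $M$ with $(M-\hat X)z^+=(M-\hat X)z^-=0$. This forces $\mu^+=\mu^-$, which is false for small $\epsilon>0$. ∎

### 4.6 Proof of Corollary 3.4

Here $\rho=1$, so all constants are absolute.

For the open band, the lower bound follows from Theorem 3.1(b) and (5). For the upper bound, put $K=\lfloor\min\{n,\Lambda(\kappa)/6\}\rfloor$. If $K\ge2$, then $K^{6K}\le\kappa$ and Theorem 3.3(a) applies. Otherwise $\Lambda(\kappa)<12$, and the trivial bound $\alpha^*\le\pi$ suffices.

For the periodic band, $\alpha\le c/n$ makes both $N\alpha$ and $|\Phi|\le Cn\alpha$ small, so Theorem 3.2(a) applies. The upper bound is Theorem 3.3(b). ∎

## 5 Discussion and future work

On ptychographic band graphs, tightness of the SDP does not require a large spectral gap. At small noise levels it can fail only if the block masses climb steeply over many consecutive blocks or, in the periodic case, if the holonomy is not small. Whenever our tightness conditions hold, the error bound for the weighted LSP in [4, Theorem 3.1] also holds for the output of the SDP.

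The proof of Theorem 3.1 uses only that the graph is connected and consists of a sequence of cliques, with further edges only between consecutive cliques. It therefore applies to any measurement pattern of this form, including open bands whose length is not a multiple of $\delta$.

We have not optimized the constants, so the results do not predict the threshold in a particular small experiment. It remains open whether Theorem 3.2(b) extends to arbitrary amplitudes, where a single bottleneck may carry most of the holonomy. Two-dimensional scans are also not covered, since both (A) and (B) use the linear arrangement of the blocks.

## References

[1] A. S. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.* 163, 2017.

[2] N. Boumal. A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints. arXiv:1506.00575.

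[3] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018. arXiv:1705.01362.

[4] F. Filbir, F. Krahmer, O. Melnyk. On recovery guarantees for angular synchronization. *J. Fourier Anal. Appl.* 27, 2021. arXiv:2005.02032.

[5] I. Guzel, A. D. McRae, R. Y. Zhang. Spectral initialization and certification for power system angle estimation. arXiv:2607.06762.

[6] M. A. Iwen, B. Preskitt, R. Saab, A. Viswanathan. Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization. *Appl. Comput. Harmon. Anal.* 48, 2020.

[7] S. Jafarpour, F. Bullo. Synchronization of Kuramoto oscillators via cutset projections. *IEEE Trans. Automat. Control* 64, 2019. arXiv:1711.03711.

[8] E. H. Lieb. Density functionals for Coulomb systems. *Int. J. Quantum Chem.* 24, 1983.

[9] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34, 2024. arXiv:2307.02941.

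[10] B. Preskitt. *Phase retrieval from locally supported measurements.* PhD thesis, UC San Diego, 2018.

[11] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30, 2011.

[12] H. C. Wente. An existence theorem for surfaces of constant mean curvature. *J. Math. Anal. Appl.* 26, 1969.

[13] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28, 2018.
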